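# HOW MUCH TO TRUNCATE: THE EXACT WORST-CASE SIZE CURVE OF TRUNCATED CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated conformal prediction deletes small predicted class probabilities and renormalizes the rest before forming adaptive prediction sets. Its existing size guarantee uses five conditions, compares one truncation level with no truncation, and does not quantify the U-shaped curve seen in experiments. We give a version of that guarantee that needs none of the conditions. We then determine the worst-case size curve, with exact leading constants, for $K$ classes, $s$-sparse conditional probabilities, total variation error $\varepsilon$ and miscoverage $\alpha\le 0.1$. Three consequences follow: (i) truncation lowers the worst-case excess over the oracle size exactly when $K^2\varepsilon/s^2$ passes an explicit threshold; (ii) far above this threshold, the best level reduces the excess from $K\varepsilon/(4\alpha)$ to order $s\sqrt\varepsilon$, and tuning cannot improve this order; (iii) omitting the renormalization gives order $s\varepsilon$, which is minimax optimal among all valid procedures.

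## 1 INTRODUCTION

Conformal prediction (CP) equips a classifier with prediction sets that contain the true label with a prescribed probability (Vovk et al., 2005). Adaptive prediction sets (APS; Romano et al., 2020) collect labels until their predicted mass reaches a calibrated threshold. When there are many classes, a little misplaced mass can make these sets very large.

The paper *Truncated Conformal Prediction: A Sparsity-Aware Framework for Classification*, cited here as TCP, proposes to delete probabilities below a level $\lambda$ and renormalize. Its main result, Theorem 4, asserts that this does not enlarge the set at a test input, under conditions (C1)–(C5). These require that true labels are never deleted, that one calibration point determines both quantiles, that little mass is deleted, and that two relations among the logits hold. The theorem does not measure the gain, and the rising part of the U-shape is argued from the extreme case $\lambda=1$. TCP leaves guarantees under weaker conditions to future work. We therefore ask:

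*If we know only that the truth is sparse and the classifier is accurate on average, how does set size depend on the truncation level?*

**Firstly**, we prove a pointwise comparison for every classifier, sample and level (Theorem 3). It sharpens the inequality reached in TCP's proof and uses none of (C1)–(C5). **Secondly**, our main result gives the worst-case excess size as an explicit function of $\lambda$, with matching upper and lower bounds (Theorem 5). This locates the optimal level and decides when truncation helps (Corollary 6). A finite-sample counterpart holds for each distribution (Theorem 7). **Finally**, we trace the rising arm of the curve to renormalization, and show that dropping this step attains the minimax rate (Theorem 8).

## 2 RELATED WORK

Much work on efficient conformal classification concerns the score. Thresholding the true probabilities minimizes average size (Sadinle et al., 2019), APS targets conditional coverage (Romano et al., 2020), and RAPS penalizes low-ranked labels (Angelopoulos et al., 2021).

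Another line transforms the classifier's output. The closest work is TCP, from which we take the operator, the oracle benchmark and the question of a U-shape. Its proof adapts the analysis of temperature scaling by Dabah & Tirer (2025). Campos et al. (2025) derive scores from sparse activations, Fisch et al. (2021) prune labels in a cascade, and Kotla & Kotla (2025) restrict the vocabulary before applying APS. Outside CP, Hewitt et al. (2022) study probability thresholding as support recovery.

Expected set size is studied by Dhillon et al. (2024). Zhang & Bates (2026) bound size differences by information measures, up to model error terms. To our knowledge, no earlier work determines the worst-case size as a function of the truncation level, even up to constants.

## 3 SPARSITY AND TRUNCATED CONFORMAL PREDICTION IN CLASSIFICATION

This section recalls the truncated procedure and defines the quantity we analyze.

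**Notations.** Labels lie in $\{1,\dots,K\}$. Let $\pi(x)$ be the law of $Y$ given $X=x$, with support $S_x$. Let $\hat\pi(x)$ be a fixed classifier, with error $e(x)=\frac12\|\hat\pi(x)-\pi(x)\|_1$. The entries of a probability vector $p$ are ranked as $p_{(1)}\ge\dots\ge p_{(K)}$. Zeros and ties are allowed, and ties are broken by label index. We set $1/0=\infty$. Along a sequence, $f\sim g$ means $f=(1+o(1))g$, while $\asymp$ and $\gtrsim$ hide positive constants.

**Truncation.** At level $\lambda\ge0$, a label is *retained* if it is ranked first or has $\hat\pi_y(x)>\lambda$. Otherwise it is *discarded*. Write $\rho^\lambda(x)$ for the retained mass and $D^\lambda(x)=1-\rho^\lambda(x)$. The vector $\hat\pi^\lambda(x)$ equals $\hat\pi(x)/\rho^\lambda(x)$ on retained labels and zero elsewhere. Let $\beta_\lambda$ be the probability that the true label is discarded.

**Conformal Prediction.** The APS score is
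$$V(y,u;p)=\sum_{y'\text{ ranked before }y}p_{y'}+u\,p_y .$$
Take $n$ i.i.d. calibration points, an independent test point, and independent uniform variables $U_1,\dots,U_n,U$. Assume $k=\lceil(1-\alpha)(n+1)\rceil\le n$. Let $\hat q^\lambda$ be the $k$-th smallest of the scores $V_i^\lambda=V(Y_i,U_i;\hat\pi^\lambda(X_i))$, and put
$$\mathcal C_\lambda=\{y:V(y,U;\hat\pi^\lambda(X))\le\hat q^\lambda\}.$$
Thus $\mathcal C_0$ is ordinary APS. As in TCP, $\mathcal C^{\rm oracle}$ is APS calibrated with $\pi$ in place of $\hat\pi$. Like all split conformal sets, these have coverage at least $1-\alpha$.

**Definition 1** (Sparse Problems). *The class $\mathcal P(s,\varepsilon)$ consists of all pairs of a distribution and a classifier, on any input space, with $|S_X|\le s$ almost surely and $\mathbb E\,e(X)\le\varepsilon$. The larger class $\bar{\mathcal P}(s,\varepsilon)$ replaces the first requirement by $\mathbb E|S_X|\le s$.*

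The larger class accommodates group sparsity with very unequal groups. Neither class assumes a gap between signal and noise.

**Definition 2** (Excess Size). *The excess size of $\mathcal C$ is $\mathbb E|\mathcal C|-\mathbb E|\mathcal C^{\rm oracle}|$. The worst-case size curve is*
$$R(\lambda)=\sup_{\mathcal P(s,\varepsilon)}\big(\mathbb E|\mathcal C_\lambda|-\mathbb E|\mathcal C^{\rm oracle}|\big).$$

## 4 THE SIZE CURVE AND THEORETICAL GUARANTEES

In this section, we start from a single test input (Section 4.1) and then determine the curve $R$ (Section 4.2). Finite-sample bounds follow in Section 4.3, and Section 4.4 isolates the cost of normalization. Proofs are in Appendix A.

### 4.1 IMPACT OF TRUNCATION AT A SINGLE INPUT

Let $L(x;t)$ be the least $j\geq1$ with $\sum_{i\le j}\hat\pi_{(i)}(x)\ge t$, or $K$ if there is none. TCP's Theorem 4 concerns the size $L_\lambda(x)=\min\{j\geq1:\sum_{i\le j}\hat\pi^\lambda_{(i)}(x)\ge\hat q^\lambda\}$.

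**Theorem 3** (Pointwise Comparison). *Fix any classifier, calibration sample, values $U_i\in[0,1]$ and level $\lambda$. There is an index $j$ with $V_j^0\le\hat q^0$ and $V_j^\lambda\ge\hat q^\lambda$. For every such $j$ and every input $x$,*
$$L_\lambda(x)\le L\big(x;\ \hat q^0+\hat q^\lambda[D^\lambda(X_j)-D^\lambda(x)]\big).$$
*In particular, $L_\lambda(x)\le L_0(x)$ whenever $D^\lambda(x)\ge D^\lambda(X_j)$.*

**Remark 4.** The choice $U_i=1$ gives the score displayed in TCP. Its proof reaches $L_\lambda(x)\le L(x;\hat q^0+o(\gamma))$ and then drops the remainder, which is the discarded mass at the quantile point $x^q$ of (C2). That point qualifies as $X_j$, so Theorem 3 gives this inequality with a smaller remainder.

The exact conclusion is also recovered when logits are normalized as log-probabilities. Inequality (13) of TCP, at $M=1$, says that $\hat\pi_{(1)}D^\lambda/\rho^\lambda$ is smaller at $x^q$ than at $x$. Condition (C4) says that $\hat\pi_{(1)}$ is larger at $x^q$. Hence $D^\lambda(x)>D^\lambda(x^q)$.

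In general the remainder is needed. Let every calibration point have label 2, $U_i=1$ and prediction $(0.5,0.3,0.2-\lambda,\lambda)$, with $0<\lambda<0.04$. The test prediction $(0.8,0.1,0.06,0.04)$ then has $L_0=1$ and $L_\lambda=2$.

### 4.2 IMPACT OF THE TRUNCATION LEVEL ON WORST-CASE SIZE

Fix $\alpha\in(0,0.1]$ and write $r=s-1$. We consider any sequence of parameters with
$$s\ge2,\qquad 0<\varepsilon\to0,\qquad K/s\to\infty,\qquad n/\log(K/\varepsilon)\to\infty. \tag{R}$$
The sparsity $s$ may stay fixed or grow. For $0<a\le1/2$, define
$$h_a(\lambda)=\begin{cases}\dfrac K{4a},&\lambda\le \dfrac{2a}K,\\[2mm] \dfrac1\lambda\Big(1-\dfrac a{K\lambda}\Big),&\dfrac{2a}K\le\lambda\le\dfrac1K,\\[2mm] \dfrac{1-a}\lambda,&\lambda\ge\dfrac1K,\end{cases}\qquad \psi_a(\lambda)=\frac{(1-a)\,r\lambda}{(1+\sqrt{1-r\lambda})^2}\Big(\frac ra-\frac1{1-r\lambda}\Big).$$

**Theorem 5** (Exact Worst-Case Size Curve). *Under (R), every sequence of levels $\lambda\geq0$ satisfies*
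$$R(\lambda)\sim\begin{cases}\varepsilon\,h_\alpha(\lambda)+\psi_\alpha(\lambda),&\text{if }\limsup r\lambda<\alpha,\\ K,&\text{if }\liminf r\lambda>\alpha.\end{cases}$$

**Explanations of the Terms.** The nonincreasing term $\varepsilon h_\alpha$ counts noise labels that survive truncation. The increasing term $\psi_\alpha$ arises even for a perfect classifier. Inputs that lose mass become undercovered, so calibration raises the threshold everywhere, including at inputs where extra coverage costs many labels. Beyond $\alpha/r$, the true label can be discarded with probability above $\alpha$, and the set then contains every label with high probability.

**Corollary 6** (When and Where to Truncate). *Assume (R), and suppose that*
$$\Lambda:=\frac{K^2\varepsilon}{\alpha(1-\alpha)\,r(r-\alpha)}\to\Lambda_0\in[0,\infty].$$

*(i) If $\Lambda_0\le27/2$, then $\inf_\lambda R(\lambda)\sim R(0)\sim K\varepsilon/(4\alpha)$. If $\Lambda_0>27/2$, then $R(6\alpha/K)/R(0)\to 5/9+6/\Lambda_0<1$.*

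*(ii) If $\Lambda_0=\infty$, then*
$$\inf_\lambda R(\lambda)\sim R(\lambda^*)\sim(1-\alpha)\sqrt{\frac{r(r-\alpha)\varepsilon}{\alpha}},\qquad \lambda^*=2\sqrt{\frac{\alpha\varepsilon}{r(r-\alpha)}},$$
*and every asymptotically optimal sequence satisfies $\lambda\sim\lambda^*$.*

*(iii) If $\Lambda_0=\infty$, there is a problem in $\mathcal P(s,\varepsilon)$ on which all levels simultaneously have excess size $\gtrsim s\sqrt\varepsilon$. Thus choosing $\lambda$ on an independent holdout set cannot improve the worst-case order.*

The level $\lambda^*$ decreases as the classifier improves. TCP observes the opposite trend on particular data, so that trend does not extend to the worst case.

### 4.3 FINITE-SAMPLE SIZE AND COVERAGE GUARANTEE

The next result applies to each problem separately, for any $\alpha\in(0,1)$. Put $\tau=\exp(-\alpha n/20)$, and measure conditional coverage error by
$$\operatorname{Err}(\mathcal C)=\mathbb E\big|\mathbb P(Y\in\mathcal C\mid X)-k/(n+1)\big|.$$

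**Theorem 7** (Finite-Sample Guarantee). *Every problem in $\bar{\mathcal P}(s,\varepsilon)$ has $\beta_\lambda\le s\lambda+\varepsilon$. If $\alpha n\ge4$ and $\beta_\lambda+\varepsilon\le\alpha/4$, then:*

*(i) for all $0\le\lambda'<\lambda$,*
$$\mathbb E|\mathcal C_\lambda|\le\mathbb E|\mathcal C_{\lambda'}|+\frac{2(\beta_\lambda+2\varepsilon)}\alpha\Big(s+\frac\varepsilon\lambda\Big)+K\tau;$$

*(ii) the excess size of $\mathcal C_\lambda$ is at most*
$$\varepsilon\min\Big\{\frac{4K}\alpha,\frac1\lambda\Big\}+\frac{2s(\beta_\lambda+\varepsilon)}\alpha+K\tau;$$

*(iii) $\operatorname{Err}(\mathcal C_\lambda)\le2\beta_\lambda+4\varepsilon+\tau$.*

Part (i) says that expected size is nonincreasing in $\lambda$ up to an explicit error. The levels covered by TCP's Theorem 4 have $\beta_\lambda=0$.

For fixed $s$ and $\alpha$, take $\lambda\asymp\sqrt\varepsilon\to0$ and $\log K=o(n)$. Parts (ii) and (iii) then give vanishing upper bounds on excess size and conditional coverage error, without the separation assumed in TCP's Theorem 7. We do not claim convergence of the sets themselves.

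### 4.4 COMPARISON WITH AND WITHOUT NORMALIZATION

Let $\mathcal M_\lambda$ be the split conformal set whose score is $V(y,u;\hat\pi(x))$ when $\hat\pi_y(x)>\lambda$, and $1$ otherwise. It masks small probabilities without renormalizing.

**Theorem 8** (Masking Is Minimax Optimal).

*(i) If $\mathbb E e(X)\le\varepsilon$, $\alpha n\ge4$, $\lambda>0$ and $\mathbb P(\hat\pi_Y(X)\le\lambda)\le\alpha/2$, then $\mathcal M_\lambda$ has excess size at most $3\varepsilon/\lambda+K\tau$.*

*(ii) Let $\alpha n\ge4$, $\varepsilon\le\alpha/8$ and $\lambda=\alpha/(4s)$. On $\bar{\mathcal P}(s,\varepsilon)$, the excess size of $\mathcal M_\lambda$ is at most $12s\varepsilon/\alpha+K\tau$. On $\mathcal P(s,\varepsilon)$, also $\operatorname{Err}(\mathcal M_\lambda)\le6\varepsilon+\tau$.*

*(iii) Let $s\ge2$, $K\ge2s$ and $\varepsilon\le\alpha\le1/4$. Consider any randomized procedure that uses the classifier, the calibration sample and the test input. If its coverage is at least $1-\alpha$ throughout $\mathcal P(s,\varepsilon)$, its worst-case excess size there is at least*
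$$\frac{s-1}{2\alpha}\Big((1-\alpha)\varepsilon-\frac1{n+1}-\exp(-\alpha n/4)\Big).$$

Under (R), with $n\varepsilon\ge2$ and $\Lambda\to\infty$, the results compare as follows.

| Procedure | Order of worst-case excess size |
|---|---|
| APS | $K\varepsilon$ |
| Truncation with normalization, best level | $s\sqrt\varepsilon$ |
| Masking at $\alpha/(4s)$ | $s\varepsilon$ |
| Best valid procedure | $s\varepsilon$ |

## 5 CONCLUSION

Sparsity and average accuracy suffice to determine the worst-case size curve of truncated CP, its minimizer, and the point at which truncation starts to help. The exact formula is proved for randomized APS with $\alpha\le0.1$ and excludes the transition window $r\lambda\to\alpha$. The lower bounds use problems with tied probabilities, and the best level on a particular dataset may differ from $\lambda^*$. An empirical comparison of masking and normalization remains to be done.

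# Appendix

## A THEORETICAL JUSTIFICATIONS

We prove the results in the order stated. When the input and level are clear, we abbreviate $p=\hat\pi(x)$, $\pi=\pi(x)$, $S=S_x$, $e=e(x)$, $\rho=\rho^\lambda(x)$, $D=D^\lambda(x)$ and $\beta=\beta_\lambda$. Note that $p(S^c)\le e$.

### A.1 PROOF OF THEOREM 3

*Proof.* At least $k$ indices have $V_i^0\le\hat q^0$, and at least $n-k+1$ have $V_i^\lambda\ge\hat q^\lambda$. Some index $j$ therefore has both properties.

The retained labels form an initial segment of the ranking. Hence $V_i^\lambda=\min\{1,V_i^0/\rho^\lambda(X_i)\}$ and $L_\lambda(x)=L(x;\hat q^\lambda\rho^\lambda(x))$. The first identity gives $\hat q^\lambda\rho^\lambda(X_j)\le V_j^0\le\hat q^0$, so
$$\hat q^\lambda\rho^\lambda(x)\le\hat q^0+\hat q^\lambda[D^\lambda(X_j)-D^\lambda(x)].$$
The claim follows because $L(x;\cdot)$ is nondecreasing. $\square$

### A.2 PROOF OF THEOREM 5

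We use four lemmas. The first two reduce expected size to a population calculation, and the other two bound it from above and below. For a probability vector $p$ and $t\in[0,1]$, define
$$\ell_p(t)=\min\{\|v\|_1:v\in[0,1]^K,\ \langle p,v\rangle\ge t\}.$$
The minimum is attained by the *greedy vector*, which fills coordinates in rank order. This is the optimality property of APS in Romano et al. (2020).

**Lemma 9.** *Let $p$ have at most $N$ nonzero entries.*

*(a) The function $\ell_p$ is increasing, convex and piecewise linear. Its $j$-th piece has length $p_{(j)}$ and slope $1/p_{(j)}$. In particular, $t\le\ell_p(t)\le N$.*

*(b) For $q<1$, its slopes on $[0,q]$ are at most $N/(1-q)$.*

*(c) For $t<t'\le1$, we have $\ell_p(t')-\ell_p(t)\le(t'-t)(N-\ell_p(t))/(1-t)$.*

*(d) If $e=\frac12\|p-\pi\|_1$, then $|\langle p-\pi,v\rangle|\le e$ for $v\in[0,1]^K$, and $\ell_p((t-e)_+)\le\ell_\pi(t)$.*

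*Proof.* The greedy solution gives (a), and (c) is the chord inequality. A point $t$ in the $j$-th piece satisfies $1-t\le Np_{(j)}$, which gives (b); this observation also appears in Zhang & Bates (2026, Lemma 7). The positive and negative parts of $p-\pi$ each have mass $e$, which gives the first claim in (d). Applying it to the greedy vector for $\pi$ gives the second. $\square$

Let $G$ be the distribution function of the true label's score. For $a\in(0,1)$, write $c=1-a$ and $q=G^{-1}(c)=\inf\{t:G(t)\ge c\}$. Let $\Delta(a)$ be the expected size at threshold $q$, minus $\mathbb E\ell_\pi(c)$. The next lemma uses the standard Beta representation of calibration (see Vovk, 2012).

**Lemma 10.** *Suppose $\mathbb Ee\le\varepsilon$. The excess size of $\mathcal C_\lambda$ equals $\mathbb E\Delta(A)$, where $A$ has law $\mathrm{Beta}(n+1-k,k)$. If $a<\beta$, then $\Delta(a)=K-\mathbb E\ell_\pi(c)$. If $a>\beta$, then $q<1$, $G(q)=c$, and*
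$$\Delta(a)=\mathbb E[\ell_p(q\rho)-\ell_\pi(c)],\qquad|\mathbb E[q\rho]-c|\le\varepsilon,\qquad c-\varepsilon\le q\le c+\beta+\varepsilon. \tag{1}$$
*Moreover:*

- *$\mathbb P(A\le\alpha/2)\le\tau$ if $\alpha n\ge4$;*
- *$\mathbb P(A>2\alpha)\le\exp(-\alpha n/4)$;*
- *$\mathbb P(|A-\alpha|>\eta)\le2\exp(-n\eta^2/2)$ if $n\eta\ge2$.*

*Proof.* Discarded labels have score 1. At a threshold $t<1$, the vector $v_t(x)$ of inclusion probabilities is the greedy vector for $p$ at mass $t\rho$. Thus $G(t)=\mathbb E\langle\pi,v_t\rangle$ is continuous on $[0,1)$, with $G(0)=0$ and $G(1-)=1-\beta$. This gives the claims about $q$ and both formulas for $\Delta$.

Lemma 9(d) gives $|\mathbb E[q\rho]-c|\le\varepsilon$, and hence $q\ge c-\varepsilon$. Applied to $\mathbf 1_{\rm retained}-v_q$, it gives $a-\beta\le(1-q)\mathbb E\rho+\varepsilon$. This implies the last inequality in (1).

By the quantile transform, $\hat q^\lambda$ has the law of $G^{-1}(1-A)$ and is independent of the test point. The oracle's score is uniform, so its expected size is $\mathbb E\ell_\pi(1-A)$. This proves the first claim.

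Finally, $\mathbb P(A\le t)=\mathbb P(\mathrm{Bin}(n,t)\ge m)$, where $m=n+1-k$ satisfies $|m-\alpha n|\le1$. The multiplicative Chernoff bounds with relative deviation $1/2$ give the first two tails. Hoeffding's inequality gives the third. $\square$

Elementary differentiation gives, for $a\le1/2$ and $0\le b<1$,
$$h_a(\lambda)=\max_{0<\nu\le1}\min\Big\{\frac K\nu,\frac1\lambda\Big\}\Big(1-\frac a\nu\Big),\qquad \max_{0\le w\le1}\frac{bw(1-w)}{1-wb}=\frac b{(1+\sqrt{1-b})^2}. \tag{2}$$
The maxima are attained at $\nu=\min\{1,\max\{2a,K\lambda\}\}$ and at $w_b=1/(1+\sqrt{1-b})$.

**Lemma 11** (Upper Bound). *Consider a problem in $\mathcal P(s,\varepsilon)$ with $s\ge2$. Let $b=r\lambda$, $a\le1/8$ and $a'=a-b-3\varepsilon>0$. Then*
$$\Delta(a)\le\varepsilon h_{a'}(\lambda)+\psi_a(\lambda)+6s\varepsilon/a'.$$

*Proof.* **Step 1: discarded mass.** We have $D\le b+e$. This is immediate if at most $r$ labels of $S$ are discarded. If $s$ of them are discarded, the top label lies in $S^c$ and is retained. One discarded label of $S$ can then be charged to its mass, so again $D\le r\lambda+p(S^c)$.

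Consequently $\beta\le\mathbb ED+\varepsilon\le b+2\varepsilon<a$, and (1) gives $1-q\ge a'$.

**Step 2: the cost of noise.** We show that
$$\ell_p(q\rho)\le\ell_\pi(q\rho)+e\,\big(h_{a'}(\lambda)+2s/a'\big). \tag{3}$$
If $e\le a'$, Lemma 9(c,d) gives $\ell_p(q\rho)\le\ell_\pi(q\rho+e)\le\ell_\pi(q\rho)+se/a'$.

If $e>a'$, it suffices to prove $\ell_p((1-a')\rho)\le2s+eh_{a'}(\lambda)$. Let $\mathcal N$ be the set of retained labels outside $S$. The claim is clear if $\mathcal N$ is empty or only one label is retained. Otherwise $\nu=p(\mathcal N)\in(0,e]$ and $|\mathcal N|\le\min\{K,e/\lambda\}$. The retained mass in $S$ is $\sigma=\rho-\nu\ge1-e-s\lambda$.

Give weight 1 to the retained labels in $S$, and weight $z=(1-a'-a'\sigma/\nu)_+$ to those in $\mathcal N$. This vector has mass $\sigma+z\nu\ge(1-a')\rho$. Since $\sigma/\nu\ge(1-e-s\lambda)/e$, we have $z\le1-a'/e+s\lambda/e$. Its norm is therefore at most
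$$s+\min\{K,e/\lambda\}(1-a'/e)+s\le2s+eh_{a'}(\lambda),$$
by (2). This proves (3).

**Step 3: centering the threshold.** Let $D'=\min\{D,b\}$ and write $\mathbb ED'=wb$ with $w\in[0,1]$, taking $w=0$ if $b=0$. Step 1 and (1) give $q(1-wb)\le c+2\varepsilon$. Set
$$q_0=\frac c{1-wb}<1,\qquad d=q_0(1-D')-c=q_0(wb-D').$$
Then $\mathbb Ed=0$, $q\le q_0+3\varepsilon$ and $q\rho\le c+d+3\varepsilon$. By Lemma 9(b),
$$\ell_\pi(q\rho)-\ell_\pi(c)\le J+3s\varepsilon/a',\qquad J:=\ell_\pi(c+d)-\ell_\pi(c). \tag{4}$$
In view of (1), (3) and (4), it remains to show $\mathbb EJ\le\psi_a(\lambda)+\varepsilon$.

**Step 4: pointwise bounds on $J$.** Suppose $d\le0$. All slopes of $\ell_\pi$ are at least $1/\pi_{(1)}$, and $\pi_{(1)}\le\min\{1,1-D'+e\}$. Since $|d|$ and $D'$ are at most $1/8$,
$$J\le d\qquad\text{and}\qquad J\le\frac d{1-D'+e}\le\frac d{1-D'}+e. \tag{5}$$
For $d>0$, we claim that
$$J\le(r/a+1)d,\qquad\text{and}\qquad J\le rd/a\ \text{ if }d\le3a/4. \tag{6}$$
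The first bound follows from Lemma 9(c) and $\ell_\pi(c)\ge c$. If $\pi_{(1)}\le c$, then $\ell_\pi(c)\ge1$, and the same lemma gives the second.

Otherwise write $\pi_{(1)}=c+u$ with $u>0$. If $d\le u$, then $J\le d/c\le rd/a$. If $u<d\le3a/4$, then
$$J\le\frac uc+r\,\frac{d-u}{a-u}=\frac{rd}a+\frac uc-\frac{ru(a-d)}{a(a-u)}\le\frac{rd}a+u\Big(\frac1c-\frac r{4a}\Big)\le\frac{rd}a.$$

**Step 5: averaging.** We distinguish two cases.

**Case 1: $w\notin[1/4,3/4]$.** By (5) and (6), $J\le d+(r/a)d_+$. Convexity on $[0,b]$ gives $\mathbb E(wb-D')_+\le bw(1-w)\le3b/16$. Also $q_0\le8c/7$. Thus
$$\mathbb EJ\le\frac3{14}\cdot\frac{cbr}a=c\cdot\frac b4\cdot\frac{6r}{7a}\le\psi_a(\lambda),$$
where the last step uses $1/(1-b)\le8/7\le r/(7a)$.

**Case 2: $w\in[1/4,3/4]$.** Now $d\le3a/4$, so $J\le q_0f(D')+e$, where
$$f(t)=\begin{cases}(r/a)(wb-t),&0\le t\le wb,\\ (wb-t)/(1-t),&wb\le t\le b.\end{cases}$$
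The chord of $f$ over $[0,b]$ has slope $-wr/a-(1-w)/(1-b)\le-2$. On $[wb,b]$ we have $f'\ge-(8/7)^2>-2$. Since the chord meets $f$ at $b$, it lies above $f$ on $[wb,b]$. By linearity it also lies above $f$ on $[0,wb]$. Therefore
$$\mathbb EJ-\varepsilon\le q_0[(1-w)f(0)+wf(b)]=\frac{cbw(1-w)}{1-wb}\Big(\frac ra-\frac1{1-b}\Big)\le\psi_a(\lambda),$$
by (2). $\square$

For the lower bounds, choose $0\le b_0<\bar a\le1/4$, $w,\omega\in[0,1]$, $\nu\in(0,1)$ and an integer $1\le N<K$, subject to $\nu/N\le1-\nu$ and $\omega\nu\le\varepsilon$. The following problem, padded with zeros, lies in $\mathcal P(s,\varepsilon)$. When $\omega=0$, input 3 is absent and $\nu,N$ are irrelevant.

| Input | Probability | $\hat\pi$ | $\pi$ |
|---|---|---|---|
| 1 | $(1-\omega)w$ | $(1-b_0,\ b_0/r,\dots,b_0/r)$ | $\hat\pi$ |
| 2 | $(1-\omega)(1-w)$ | $(1-\bar a,\ \bar a/r,\dots,\bar a/r)$ | $\hat\pi$ |
| 3 | $\omega$ | $(1-\nu,\ \nu/N,\dots,\nu/N)$ | $(1,0,\dots,0)$ |

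**Lemma 12** (Lower Bound). *In this problem, $\beta\ge(1-\omega)(1-w)\bar a$ if $r\lambda\ge\bar a$. If $r\lambda<\bar a$, put $b_1=b_0\mathbb I_{\{b_0\le r\lambda\}}$ and $N_1=N\mathbb I_{\{\nu/N>\lambda\}}$. Then for $b_0<a\le\bar a$,*
$$\Delta(a)\ge(1-\omega)\frac{cb_1w(1-w)}{1-wb_1}\Big(\frac r{\bar a}-\frac1{1-b_0}\Big)+\omega N_1\Big(1-\frac{a+2\omega}\nu\Big)-\frac{3r\omega}{\bar a}. \tag{7}$$

*Proof.* If $r\lambda\ge\bar a$, input 2 retains only its top label, which gives the first claim.

Otherwise $\beta\le b_0<a$ and $c=G(q)\le q(1-wb_1)+\omega$. Hence $q\ge q_0-2\omega$, where $q_0=c/(1-wb_1)$. Supporting lines of the convex size functions bound the excess at the three inputs from below by
$$\frac{q(1-b_1)-c}{1-b_0},\qquad\frac r{\bar a}(q-c),\qquad N_1\Big(1-\frac{1-q}\nu\Big)-1.$$
The first two expressions increase in $q$ with slope at most $r/\bar a$. Replacing $q$ by $q_0$ in them therefore costs at most $2r\omega/\bar a$, and their weighted sum becomes the first term of (7). In the third, use $1-q\le a+2\omega$ and $1\le r/\bar a$. $\square$

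*Proof of Theorem 5.* Let $\eta=(\log(K/\varepsilon)/n)^{1/4}\to0$. By Lemma 10, $\mathbb P(|A-\alpha|>\eta)=o(\varepsilon/K)$. Since $|\Delta|\le K$, uniformly over problems and levels,
$$\text{excess size}=\mathbb E\big[\Delta(A)\,\mathbb I_{\{|A-\alpha|\le\eta\}}\big]+o(\varepsilon). \tag{8}$$
All estimates below are uniform in $|a-\alpha|\le\eta$.

Suppose $\liminf r\lambda>\alpha$. Apply Lemma 12 with $w=\omega=0$ and a fixed $\bar a>\alpha$ below both $1/4$ and $\liminf r\lambda$. Eventually $a<\beta$, so $\Delta(a)\ge K-s$. Thus $R(\lambda)\sim K$.

Now suppose $\limsup r\lambda<\alpha$, and let $F=\varepsilon h_\alpha(\lambda)+\psi_\alpha(\lambda)$. We have $h_\alpha\asymp\min\{K,1/\lambda\}$ and $\psi_\alpha\asymp r^2\lambda$. Hence $F\gtrsim\min\{K\varepsilon,r\sqrt\varepsilon\}$, and so $s\varepsilon=o(F)$. Also $\psi_a\sim\psi_\alpha$. By passing to subsequences, we may assume $b=r\lambda\to b_\infty<\alpha$.

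**Upper bound.** In Lemma 11, $a'\to\alpha-b_\infty>0$, so the remainder is $O(s\varepsilon)$. If $b_\infty>0$, both $\varepsilon h_{a'}$ and $\varepsilon h_\alpha$ are at most $\varepsilon/\lambda=O(s\varepsilon)$. If $b_\infty=0$, the maximizers for $h_{a'}$ and $h_\alpha$ in (2) are eventually at least $\alpha$, so
$$|h_{a'}-h_\alpha|\le|a'-\alpha|\,\alpha^{-2}\min\{K,1/\lambda\}=o(h_\alpha).$$
In both cases $R(\lambda)\le(1+o(1))F$.

**Lower bound.** Apply Lemma 12 with $\bar a=\alpha+\eta$, $b_0=b$ and $w=w_b$. If $\omega=O(\varepsilon)$, the first term of (7) is $(1+o(1))\psi_\alpha$ and the last is $O(s\varepsilon)$. For $b_\infty>0$, the choice $\omega=0$ therefore suffices.

For $b_\infty=0$, let $\xi=\min\{K,1/\lambda\}^{-1/2}\to0$ and choose
$$\nu=\min\{1-\xi,\max\{2\alpha,K\lambda\}\},\qquad N=\lceil\min\{K,\nu/\lambda\}\rceil-1,\qquad\omega=\varepsilon/\nu.$$
Eventually $\nu\ge2\alpha$ and $N\gtrsim\xi^{-2}$, so $\nu/N\le\xi\le1-\nu$. Also $N<K$ and $\nu/N>\lambda$. The middle term of (7) is therefore
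$$(1+o(1))\,\varepsilon\min\{K/\nu,1/\lambda\}(1-\alpha/\nu)\sim\varepsilon h_\alpha(\lambda),$$
because $\nu$ is within $\xi$ of the maximizer in (2). Thus $R(\lambda)\ge(1-o(1))F$. $\square$

### A.3 PROOF OF COROLLARY 6

*Proof.* We first show that
$$R(\lambda)\le o(r)\quad\Longrightarrow\quad r\lambda\to0. \tag{9}$$
Suppose $r\lambda$ is bounded away from zero along a subsequence. Use Lemma 12 with $\bar a=1/4$, $w=1/2$, $\omega=0$ and $b_0=\min\{r\lambda,\alpha/2\}$. If $r\lambda<1/4$, then (7) gives $\Delta(a)\gtrsim r$. Otherwise $\beta\ge1/8>\alpha+\eta$ and $\Delta(a)\ge K-s$. By (8), $R(\lambda)\gtrsim r$, which proves (9).

Whenever $r\lambda\to0$, Theorem 5 gives
$$R(\lambda)\sim\varepsilon h_\alpha(\lambda)+\kappa\lambda,\qquad\kappa=\frac{(1-\alpha)r(r-\alpha)}{4\alpha}. \tag{10}$$

**(i)** With $t=K\lambda$, (10) reads $R(\lambda)/R(0)\sim1-g(t)+t/(\alpha\Lambda)$, where
$$g(t)=\begin{cases}0,&t\le2\alpha,\\(1-2\alpha/t)^2,&2\alpha\le t\le1,\\1-4\alpha(1-\alpha)/t,&t\ge1.\end{cases}$$
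The ratio $g(t)/t$ decreases on $[1,\infty)$, since $8\alpha(1-\alpha)<1$. On $[2\alpha,1]$ it is maximized at $t=6\alpha$, where $g=4/9$. Thus $t/\alpha\ge\frac{27}2g(t)$ for all $t$. The choice $t=6\alpha$ proves the claim for $\Lambda_0>27/2$.

If $\Lambda_0\le27/2$, then $R(0)=O(r\sqrt\varepsilon)=o(r)$. By (9), formula (10) applies to any sequence with $R(\lambda)\le R(0)$. Since $0\le g\le1$,
$$1-g(t)+\frac t{\alpha\Lambda}\ge1-\Big(1-\frac{27}{2\Lambda}\Big)_+\to1.$$

**(ii)** Here $K\lambda^*\to\infty$ and $r\lambda^*\to0$. So (10) gives the stated value of $R(\lambda^*)$, which is both $o(r)$ and $o(K\varepsilon)$.

Suppose $R(\lambda)\le(1+o(1))R(\lambda^*)$. Then $r\lambda\to0$ by (9). Eventually $K\lambda>1$, since otherwise (10) would give $R(\lambda)\gtrsim K\varepsilon$ along a subsequence. Hence
$$\frac{R(\lambda)}{R(\lambda^*)}\sim\frac12\Big(\frac{\lambda^*}\lambda+\frac\lambda{\lambda^*}\Big),$$
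which forces $\lambda\sim\lambda^*$ and $R(\lambda)\sim R(\lambda^*)$.

**(iii)** Use Lemma 12 with $\bar a=1/4$, $w=1/2$, $b_0=r\lambda^*$, $N=\lfloor1/(2\lambda^*)\rfloor$, $\nu=N\lambda^*\to1/2$ and $\omega=\varepsilon/\nu$. These parameters are eventually admissible, and the last term of (7) is $O(s\varepsilon)$.

- If $\lambda<\lambda^*$, the first term of (7) vanishes and the second is $\asymp\varepsilon/\lambda^*\asymp s\sqrt\varepsilon$.
- If $\lambda^*\le\lambda<1/(4r)$, the second term vanishes and the first is $\asymp r^2\lambda^*\asymp s\sqrt\varepsilon$.
- If $\lambda\ge1/(4r)$, then $\beta\ge(1-\omega)/8>\alpha+\eta$, so $\Delta(a)\ge K-s$.

Now apply (8). For a tuned level, condition on the holdout set. $\square$

### A.4 PROOF OF THEOREM 7

*Proof.* The discarded labels in $S$ have $p$-mass at most $|S|\lambda$, and hence $\pi$-mass at most $|S|\lambda+e$. Thus $\beta\le s\lambda+\varepsilon$.

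The event $A\le\alpha/2$ contributes at most $K\tau$ to each size difference and $\tau$ to the coverage error. Fix $a>\alpha/2$. By (1), $1-q\ge a-\beta-\varepsilon\ge\alpha/4$.

**(i)** Let $q'$ be the threshold at level $\lambda'$ for the same $a$. Since $\beta_{\lambda'}\le\beta$, Lemma 10 gives $c-\varepsilon\le q'<1$. Therefore
$$\theta:=\frac{(q-q')_+}{1-q'}\le1-\frac{a-\beta-\varepsilon}{a+\varepsilon}\le\frac{2(\beta+2\varepsilon)}\alpha.$$
By convexity, $\ell_p(q\rho)\le\ell_p(q'\rho)+\theta\ell_p(\rho)$. The first term is at most $\ell_p(q'\rho^{\lambda'})$. The quantity $\ell_p(\rho)$ is the number of retained labels, which is at most $|S|+e/\lambda$. Taking expectations proves (i).

**(ii)** If every retained label exceeds $\lambda$, the slopes of $\ell_p$ on $[0,q\rho]$ are at most $H=\min\{4K/\alpha,1/\lambda\}$. Lemma 9(d) then gives
$$\ell_p(q\rho)\le\ell_p((q\rho-e)_+)+eH\le\ell_\pi(q)+eH.$$
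Otherwise only the top label is retained, and $\ell_p(q\rho)=q\le\ell_\pi(q)$. Finally, Lemma 9(c) and (1) give $\ell_\pi(q)-\ell_\pi(c)\le|S|(\beta+\varepsilon)/a$. Taking expectations proves (ii).

**(iii)** The conditional coverage $Z=\langle\pi,v_q\rangle$ has mean $c$ and satisfies $Z\le q+e\le c+\beta+\varepsilon+e$. Hence
$$\mathbb E|Z-c|=2\mathbb E(Z-c)_+\le2\beta+4\varepsilon.$$
Average over $A$ using Jensen's inequality and $\mathbb E(1-A)=k/(n+1)$. $\square$

### A.5 PROOF OF THEOREM 8

*Proof.* For the masked score, let $\rho$ be the mass of the labels above $\lambda$, and let $\beta=\mathbb P(\hat\pi_Y(X)\le\lambda)$. At a threshold $q<1$, the inclusion vector is greedy for $p$ at mass $t=\min\{q,\rho\}$. Thus $|G(q)-\mathbb Et|\le\varepsilon$. As in Lemma 10, the excess size is $\mathbb E\Delta(A)$. For $a>\beta$ we have $G(q)=c$, $q\ge c-\varepsilon$ and $\Delta(a)=\mathbb E[\ell_p(t)-\ell_\pi(c)]$.

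**(i)** We use the Lagrangian comparison that underlies Sadinle et al. (2019). Fix $a>\alpha/2\geq\beta$. The function $u\mapsto\ell_p(u)-u/\lambda$ decreases up to $\rho$ and is nondecreasing afterwards, so $t$ minimizes it on $[0,q]$. Compare with $u=(c-\varepsilon-e)_+\le q$. Lemma 9(d) gives $\ell_p(u)\le\ell_\pi(c)$, and hence
$$\ell_p(t)\le\ell_\pi(c)+\frac{t-c+\varepsilon+e}\lambda.$$
Since $\mathbb Et\le c+\varepsilon$, we obtain $\Delta(a)\le3\varepsilon/\lambda$. The event $A\le\alpha/2$ adds at most $K\tau$.

**(ii)** As in Appendix A.4, $\beta\le s\lambda+\varepsilon\le\alpha/2$, so (i) gives the size bound.

On $\mathcal P(s,\varepsilon)$ we have $\rho\ge1-\alpha/4-e$. For $a>\alpha/2$, the value $q_1=c+2\varepsilon$ is below $1-\alpha/4$, so $\min\{q_1,\rho\}\ge q_1-e$. Thus $G(q_1)\ge c$ and $q\le q_1$. The conditional coverage has mean $c$ and is at most $c+2\varepsilon+e$. The argument for Theorem 7(iii) now gives $6\varepsilon+\tau$.

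**(iii)** We hide the classifier's errors on a random subset of inputs, in the spirit of the impossibility arguments of Vovk (2012) and Barber et al. (2021).

Let $X$ be uniform on $M$ points, and let $\hat\pi(x)=p=(1-2\alpha,2\alpha/r,\dots,2\alpha/r,0,\dots,0)$ at every point. Choose a uniformly random subset of $\lfloor\varepsilon M\rfloor$ inputs. At each of them, let $\pi(x)$ be a point mass at an independent uniform label from $\{s+1,\dots,K\}$. Elsewhere let $\pi(x)=p$. Every resulting problem lies in $\mathcal P(s,\varepsilon)$.

Let $M\to\infty$ with $n$ fixed. The $n+1$ sampled inputs are distinct with probability tending to one. Averaged over the random problem, the data are then within $o(1)$ in total variation of a law in which the labels are i.i.d., independent of the inputs, with distribution
$$\mu=(1-\varepsilon)p+\varepsilon\,\mathrm{Unif}\{s+1,\dots,K\}.$$
Under that law the prediction set is independent of the test label. Its inclusion probabilities $v$ therefore satisfy $\langle\mu,v\rangle\ge1-\alpha-o(1)$. Hence some problem in the family has expected size at least $\ell_\mu(1-\alpha)-o(1)$.

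Put $T(u)=1+\frac r{2\alpha}(u-1+2\alpha)$. Since $\varepsilon/(K-s)\le(1-\varepsilon)2\alpha/r$, the entries of $\mu$ are nonincreasing. So $u\mapsto T(u/(1-\varepsilon))$ is a supporting line of $\ell_\mu$, and
$$\ell_\mu(1-\alpha)\ge T(1-\alpha)+\frac r{2\alpha}(1-\alpha)\varepsilon.$$
For every problem in the family, $\ell_\pi(c)\le\ell_p(c)\le T(\max\{c,1-2\alpha\})$. By Lemma 10 and $\mathbb E(1-A)\le1-\alpha+1/(n+1)$,
$$\mathbb E|\mathcal C^{\rm oracle}|\le T(1-\alpha)+\frac r{2\alpha}\Big(\frac1{n+1}+\exp(-\alpha n/4)\Big).$$
Subtracting and letting $M\to\infty$ completes the proof. $\square$
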